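# The Critical Dimension of Thompson Sampling for Reinforcement Learning with Multinomial Logistic Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Thompson sampling* (TS) in episodic Markov decision processes whose transitions follow a *multinomial logistic* (MNL) model with $D$ unknown parameters. TS draws a parameter and follows the optimal policy of the resulting model. Among all sampling rules that are not tailored in advance to the reward function, we show that the optimal worst-case regret over $K$ episodes is $\tilde\Theta(K^{\max\{1/2,\,1-2/D\}})$. Thus TS can be rate-optimal exactly when $D\le 4$. Above this dimension, no choice of prior, variance inflation or ensemble gives $\sqrt K$ regret, and $\tilde\Theta(K^{D/4-1})$ sampled models per episode are necessary and sufficient to recover it. A Gaussian sampler attains these rates. Its analysis replaces stochastic optimism with a mean value inequality for the optimal value. Tailoring the rule to the rewards cannot give polynomial guarantees in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Finally, we remove the barrier by sampling *complex* parameters. The real part of a complex softmax is a valid transition kernel, and one planner call per episode, with unmodified rewards, then gives $\tilde O(\sqrt K)$ regret in every dimension.

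## 1 Introduction

In *reinforcement learning* (RL), an agent must learn the dynamics of its environment while it collects reward. Thompson sampling is one of the simplest ways to do so: draw a plausible model, solve it, and follow its optimal policy for one episode. Its Bayesian regret is well understood [12, 19, 20]. Frequentist guarantees usually rest on *stochastic optimism*, the property that the sampled optimal value exceeds the true one with constant probability. This property can be proved in linear problems [1, 4, 26]. In nonlinear problems it has been assumed [16], or avoided by biasing the posterior toward models of high value [3, 28].

MNL-MDPs [15] are a basic nonlinear class, and they seem well suited to TS because every parameter defines a valid MDP. Cho, Hwang, Lee and Oh [8] gave the first randomized algorithms for this class. They observed that the usual optimism arguments break down under the nonlinearity of the softmax and the substitution between next states. Their algorithms therefore add noise to the value function, together with a deterministic second-order bonus in the sharper version. Boudart, Gaillard and Rudi [6] later suggested TS as a replacement for the nonconcave maximization in their optimistic algorithm. These works leave open whether the difficulty lies in the analysis or in TS itself.

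*What is the best frequentist regret attainable by sampling an MNL model and planning in it?*

We answer this question up to logarithmic factors, for every fixed dimension and horizon. The optimal regret is $\sqrt K$ when $D\le4$ and $K^{1-2/D}$ when $D>4$. The cause is the curvature of the model class. For a suitable reward, the true parameter is the unique maximizer of the optimal value, so that *every* other parameter is pessimistic. This leads to a second question.

*Can one sampled MDP per episode give $\sqrt K$ regret in every dimension, with no bonus and no change to the rewards?*

It can, if the sample may leave the model class. Harmonic functions have no strict maxima, and the value of a policy becomes harmonic when the parameters are made complex. Our contributions are as follows.

- We prove that a Gaussian sampler, `TS-MNL`, which keeps the best of $M$ models, has regret $\tilde O(\sqrt K+K^{1-2/D}M^{-2/D})$ with polynomial constants (Theorem 1). The proof shows that the optimal value is subharmonic up to the Fisher information of the policy that is actually played.
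- We prove a matching lower bound for every rule that samples MNL models and reaches the reward function only through a planner and observed rewards (Theorem 2). The hard MDP has only two policies.
- We show that full knowledge of the rewards does not rescue in-class planning in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3).
- We introduce complex Thompson sampling, `CTS-MNL`, whose regret has leading term $\tilde O(d^{3/2}H^2\sqrt K)$ for feature dimension $d$ and horizon $H$ (Theorem 4).

Appendix A discusses related work and the origin of the techniques we use.

## 2 Problem Setting

An episodic MDP has a state space $\mathcal S$, finitely many actions at each state, a horizon $H\ge2$ and deterministic rewards $r(s,a)\in[0,1]$. Each pair $(s,a)$ has a known set $\mathcal S_{s,a}$ of at most $\mathcal U$ reachable states. A *model* $P=(P_h)_{h<H}$ assigns a distribution $P_h(\cdot\mid s,a)$ on $\mathcal S_{s,a}$ to each step and pair.

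Let $V^\pi(P;s)$ be the expected sum of the $H$ rewards of policy $\pi$ in model $P$ from state $s$, and let $V^*(P;s)=\max_\pi V^\pi(P;s)$. Episode $k$ starts at a state $s_1^k$, which may depend on the past. The agent observes it and executes a policy $\pi^k$. If $P^*$ is the true model, then

$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^*(P^*;s_1^k)-V^{\pi^k}(P^*;s_1^k)\big].
$$

All regret bounds are frequentist: the expectation is taken with $P^*$ fixed.

### 2.1 MNL-MDPs and Assumptions

**Assumption 1 (MNL-MDP [15]).** There are a known feature map $\varphi$ with values in $\mathbb R^d$ and unknown transition cores $\theta_h^*\in\mathbb R^d$ such that $P_h^*=P_{\theta_h^*}$, where

$$
P_\theta(s'\mid s,a)=\frac{\exp(\theta^\top\varphi(s,a,s'))}{\sum_{s''\in\mathcal S_{s,a}}\exp(\theta^\top\varphi(s,a,s''))}.\tag{1}
$$

**Assumption 2 (Boundedness).** $\|\varphi(s,a,s')\|_2\le L_\varphi$ and $\|\theta_h^*\|_2\le L_\theta$.

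**Assumption 3 (Problem-dependent constant).** There is $\kappa\in(0,1]$ such that $P_\theta(s'\mid s,a)P_\theta(s''\mid s,a)\ge\kappa$ for all distinct $s',s''\in\mathcal S_{s,a}$ and all $\|\theta\|_2\le L_\theta$.

**Discussion of assumptions.** These are the model assumptions of [8]. Our algorithms do not need to know $\kappa$. Only $H-1$ transitions affect the rewards, so the number of unknown parameters is

$$
D=d(H-1).
$$

For $\theta=(\theta_h)_{h<H}\in\mathbb R^D$, we also write $P_\theta$ for the model $(P_{\theta_h})_{h<H}$. The notation $\tilde O$ hides polylogarithmic factors in $d,H,K,M,\mathcal U$. It also hides the polynomial dependence on $L_\varphi,L_\theta$ of the confidence radius in Lemma 1.

### 2.2 Model Samplers

In episode $k$, a *planner* takes a model $P$ and returns $V^*(P;s_1^k)$ and an optimal deterministic policy for the true reward $r$. The policy is specified on the step–state pairs reachable from $s_1^k$, and ties are broken in a fixed order.

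**Definition 1.** A *model sampler with budget $M$* calls the planner at most $M$ times per episode and executes one of the policies returned so far. It may choose its queries adaptively and at random. It may use $K$, the features, the reachable sets, all earlier answers, and all observed states, actions and rewards. It has no other access to $r$. It is *proper* if every query is $P_\theta$ for some $\theta\in\mathbb R^D$, of any norm.

Posterior sampling with any prior that does not depend on $r$ is a proper sampler with budget one. So are its inflated, tempered and Langevin versions, and bootstrap, ensemble and perturbed-history estimators of the transition cores.

## 3 Thompson Sampling Within the MNL Class

### 3.1 Algorithm: `TS-MNL`

**Online transition core estimation.** We use the one-pass estimator of [8], which builds on [29]. Let $\ell_{k,h}(\theta)=-\log P_\theta(s_{h+1}^k\mid s_h^k,a_h^k)$. Start from $\hat\theta_h^1=0$ and $B_{1,h}=\lambda I$, and update

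$$
\begin{aligned}
\hat\theta_h^{k+1}&=\arg\min_{\|\theta\|_2\le L_\theta}\Big\{\theta^\top\nabla\ell_{k,h}(\hat\theta_h^k)+\tfrac1{2\eta}\|\theta-\hat\theta_h^k\|^2_{B_{k,h}+\eta\nabla^2\ell_{k,h}(\hat\theta_h^k)}\Big\},\\
B_{k+1,h}&=B_{k,h}+\nabla^2\ell_{k,h}(\hat\theta_h^{k+1}).
\end{aligned}\tag{2}
$$

The following is the only result on MNL estimation that we import.

**Lemma 1 ([8, Lemma 12], with a union bound over $h$).** Choose $\eta=\tilde O(1)$ and $\lambda=\tilde O(d)$ as in [8]; in particular, $\lambda\ge4L_\varphi^2$. There is a deterministic $\beta=\tilde O(\sqrt d)$, with $\beta\ge1$, such that however the actions are chosen, with probability at least $1-1/K$,

$$
\|\hat\theta_h^k-\theta_h^*\|_{B_{k,h}}\le\beta\qquad\text{for all }k\le K+1\text{ and }h<H.
$$

**Sampling.** Set $\zeta=1/(3KMH)$, $\iota=\log(1/\zeta)$ and $\sigma=\beta\sqrt{2H\iota}$.

> **Algorithm 1: `TS-MNL`.** In episode $k=1,\dots,K$:
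> 1. Draw $\theta_h^{(m)}\sim\mathcal N(\hat\theta_h^k,\sigma^2B_{k,h}^{-1})$ independently for $m\le M$ and $h<H$.
> 2. Call the planner on each model $P_{\theta^{(m)}}$.
> 3. Execute the policy of a model with the largest optimal value.
> 4. Update by (2).

**Remark 1.** For $M=1$, this is ordinary TS with an inflated Gaussian approximation of the posterior. Its storage and its cost per episode do not grow with $k$.

### 3.2 Regret Bound of `TS-MNL`

**Theorem 1.** Suppose that Assumptions 1–3 hold, and let $\alpha=2/\max\{D,3\}$. Then `TS-MNL` satisfies

$$
\mathbb E\,\mathrm{Regret}(K)=\tilde O\Big(d^{3/2}H^2\sqrt K+\kappa^{-1}d^3H^5+dH^3K^{1-\alpha}(\kappa M)^{-\alpha}\Big).
$$

**Discussion of Theorem 1.** To our knowledge, this is the first frequentist guarantee for planning in a sampled MNL-MDP. The first term equals the leading term of `ORRL-MNL` [8]. The last term is the cost of curvature, and it is of order at most $\sqrt K$ when $D\le4$. An argument through stochastic optimism cannot give this result, because the probability of optimism is zero on the instances of Theorem 2.

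**Proof sketch of Theorem 1.** The main tool is the following inequality, in which $\Delta$ denotes the Laplacian.

**Lemma 2 (Mean value inequality).** Let $v_1,\dots,v_n:\mathbb R^D\to\mathbb R$ be bounded and have bounded continuous derivatives up to order three. Let $F=\max_jv_j$, and let $j(z)$ be a measurable maximizer. Suppose that $\Delta v_{j(z)}(z)\ge-\Lambda c(z)$ for all $z$, where $\Lambda\ge0$ and $c$ is measurable with values in $[0,1]$. Then, for $Z\sim\mathcal N(0,I_D)$,

$$
F(0)\le\mathbb EF(Z)+\tfrac32\Lambda\,\big(\mathbb E\,c(Z)\big)^{\alpha}.
$$

We take the $v_j$ to be policy values, in whitened coordinates centered at $\theta^*$. The Laplacian of a policy value is bounded below by a negative multiple of the trace of its Fisher information. The lemma evaluates this quantity only at the policy that is optimal for the sample, which is the policy that TS plays.

The elliptical potential argument therefore applies, and $\mathbb E\,c(Z)$ is of order $1/K$ on average over episodes. Curvature then costs about $K^{-2/D}$ per episode, while estimation costs about $K^{-1/2}$. The two are equal at $D=4$. The complete proof is in Appendix C.

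### 3.3 Lower Bounds

**Theorem 2.** For every $d\ge1$ and $H\ge2$, there is a feature map on $O(dH)$ states, with $L_\varphi=1$ and $\mathcal U=2d+1$, for which the following holds. For all $K,M$ and every proper sampler with budget $M$, there are a reward function and cores with $\|\theta_h^*\|_2\le1$ such that

$$
\mathbb E\,\mathrm{Regret}(K)\ge\frac{K}{208\,d^2\,(2KM)^{2/D}}.
$$

Suppose that the sampler may also observe, before the first episode, $n$ transitions for each step at pairs of its choice, without their rewards. Then the same bound holds after division by $(2n+1)^2$.

**Corollary 1 (Critical dimension).** Fix $d$ and $H$, and consider all MNL-MDPs with $L_\varphi=L_\theta=1$ and $\mathcal U\le2d+1$. The minimax expected regret of proper samplers with budget $M$ is

$$
\tilde\Theta\big(\sqrt K+K^{1-2/D}M^{-2/D}\big),
$$

with constants depending only on $d$ and $H$.

**Discussion of Theorem 2.** The theorem rules out three common repairs when $D>4$.

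- *A warm start.* Polylogarithmically many initial samples do not change the exponent.
- *Optimistic sampling.* Suppose that each Bellman backup uses the best of $M$ sampled cores, separately at each state–action pair, as in the tabular methods [5, 25]. On our instance this selects the best of $M^{H-1}$ models. The regret is therefore $\Omega(d^{-2}K^{1-2/D}M^{-2/d})$. The logarithmic $M$ that [8] use for value noise does not suffice for parameter noise.
- *Optimistic posteriors.* On our instance, the optimal value is constant outside a small ball. Consider an implementation of a value-biased posterior [3, 28] that obtains optimal values from a planner and plays the policy of the sampled model. It needs $\tilde\Omega(K^{D/4})$ calls in total for $\sqrt K$ regret, even if the planner also returns derivatives of the optimal value.

**Proof sketch of Theorem 2.** Take next states with features $0,\pm e_1,\dots,\pm e_d$. For every $u$ in the unit ball, we construct a reward whose mean under $P_\theta$ is

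$$
\frac12-\frac1{4d}\cdot\frac{\sum_i(\cosh(\theta_i-u_i)-1)}{1+2\sum_i\cosh\theta_i}.
$$

This function has its unique maximum at $u$. We set $\theta^*=u$ at each step and add an uninformative action that is worse by $\epsilon$. The sampler learns nothing until it guesses all $D$ parameters to accuracy about $\sqrt\epsilon$, which takes about $\epsilon^{-D/2}$ queries. The complete proof is in Appendix D.

A rule that can inspect the reward function escapes Theorem 2, but it faces a computational barrier.

**Theorem 3.** Consider finite MNL-MDPs with $H=3$, $L_\varphi=L_\theta=1$, a fixed initial state, and rational features and rewards listed in $n$ bits. Suppose that a randomized algorithm receives this description and $K$, runs in time $\mathrm{poly}(n,K)$, and only executes policies that are optimal for some $P_\theta$. If its expected regret is always at most $n^CK^{1-1/C}$ for some constant $C\ge1$, then $\mathrm{NP}=\mathrm{RP}$.

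These instances have $\kappa^{-1}=O(n^2)$, so the optimistic algorithms of [8, 17] solve them efficiently. The hardness comes entirely from the requirement to plan within the class.

## 4 Complex Thompson Sampling for MNL-MDPs

### 4.1 Algorithm: `CTS-MNL`

**Complex transition cores.** Formula (1) makes sense for $\theta\in\mathbb C^d$, with the bilinear product $\theta^\top\varphi$. If the imaginary parts of the logits differ by at most one, then $\operatorname{Re}P_\theta(\cdot\mid s,a)$ is a probability vector. Moreover, a bounded perturbation with uniformly random phase leaves its mean unchanged (Lemma 3). Real perturbations of a softmax are biased, whereas these complex perturbations are exactly unbiased.

**Known pairs.** Write $\|x+iy\|_B^2=\|x\|_B^2+\|y\|_B^2$, and define

$$
\begin{gathered}
R=\beta+\sigma(\sqrt{2d}+\sqrt{2\iota}),\qquad \tau=\frac1{4HR},\qquad b=\frac1{2L_\varphi},\\
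g_{k,h}(s,a)=\max_{s',s''\in\mathcal S_{s,a}}\|\varphi(s,a,s')-\varphi(s,a,s'')\|_{B_{k,h}^{-1}}.
\end{gathered}
$$

A pair is *known* at step $h$ of episode $k$ if $g_{k,h}(s,a)\le\tau$, and *unknown* otherwise. Known pairs use a complex Gaussian sample. Unknown pairs use a sample from a fixed distribution. The constants $\zeta,\iota,\sigma$ are those of Section 3.1 with $M=1$.

> **Algorithm 2: `CTS-MNL`.** In episode $k=1,\dots,K$, with all draws independent:
> 1. For each $h<H$, draw $x_h,y_h\sim\mathcal N(0,\sigma^2B_{k,h}^{-1})$ and set $\theta_h=\hat\theta_h^k+x_h+iy_h$. If $\|\theta_h-\hat\theta_h^k\|_{B_{k,h}}>R$, replace $\theta_h$ by $\hat\theta_h^k$.
> 2. For each $h<H$, draw $\vartheta_h\in\mathbb C^d$ whose real and imaginary parts are uniform in the centered balls of radii $L_\theta+b$ and $b$.
> 3. Set $\tilde P_h=\operatorname{Re}P_{\theta_h}$ at known pairs and $\tilde P_h=\operatorname{Re}P_{\vartheta_h}$ at unknown pairs.
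> 4. Execute the planner's policy for $\tilde P$, and update by (2).

**Remark 2.** Since $R\tau\le1$ and $2L_\varphi b=1$, the sample $\tilde P$ is always a valid model. Hence `CTS-MNL` is a model sampler with budget one. It differs from the algorithms covered by Theorem 2 only in being improper.

### 4.2 Regret Bound of `CTS-MNL`

**Theorem 4.** Suppose that Assumptions 1–3 hold, and let $Q=(2+4L_\varphi L_\theta)^D$. Then `CTS-MNL` satisfies

$$
\mathbb E\,\mathrm{Regret}(K)=\tilde O\big(d^{3/2}H^2\sqrt K+Q\,\kappa^{-1}d^3H^5\big).
$$

If the planner instead gives every unknown pair at step $h$ the default action value $H-h+1$, the bound holds with $Q$ replaced by $1$.

**Discussion of Theorem 4.** For every $D>4$, Theorems 2 and 4 separate proper from improper sampling by a power of $K$. The version with default values has fully polynomial regret, but it modifies the planner. If the planner is left unchanged, an additive term exponential in $H$ is unavoidable.

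**Proposition 1.** Let $d=1$, $\mathcal U=2$ and $L_\varphi=L_\theta=1$. If $KM\le\frac12e^{(H-1)/8}$, then every model sampler with budget $M$, proper or not, has expected regret at least $K(H-1)/16$ on some MNL-MDP.

**Proof sketch of Theorem 4.** Suppose first that the samples are centered at $\theta^*$. The kernels at different steps are then independent and unbiased. The value of the true optimal policy is multilinear in these kernels, so it is also unbiased. The sampled optimal value is therefore optimistic in expectation, with no curvature term. Passing to the actual sampling distribution costs only the uncertainty of the policy that is played. The complete proof is in Appendix E.

## 5 Conclusions

Thompson sampling in MNL-MDPs has critical dimension four. Above it, the obstacle noticed by Cho et al. [8] affects every proper sampler, and the optimal regret exponent is $1-2/D$. The matching upper bound comes from the Laplacian of the value function, which remains useful when optimism has probability zero. Complex parameters cancel this Laplacian and restore the $\sqrt K$ rate with one sampled MDP per episode.

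## Appendix A. Related Work

The table omits logarithmic factors and additive terms that are polylogarithmic in $K$.

| Method | Source of exploration | Regret |
|---|---|---|
| `UCRL-MNL` [15] | Bonus | $\kappa^{-1}dH^2\sqrt K$ |
| Optimistic algorithms of [8, 17] | Bonus | $dH^2\sqrt K$ |
| `LIVAROT` [6] | Maximization over a confidence set | $dH^2\bar\sigma\sqrt K$, with variance parameter $\bar\sigma\le\frac12$ |
| `ORRL-MNL` [8] | Value noise and bonus | $d^{3/2}H^2\sqrt K$ |
| `TS-MNL`, $M=1$ (**this work**) | One sampled MNL model | $d^{3/2}H^2\sqrt K+\kappa^{-\alpha}dH^3K^{1-\alpha}$ |
| Every proper sampler, $M=1$ (**this work**) | One sampled MNL model | At least $d^{-2}K^{1-2/D}$ |
| `CTS-MNL` (**this work**) | One sampled improper model | $d^{3/2}H^2\sqrt K$ |

**RL with MNL function approximation.** Besides the upper bounds in the table, Park et al. [22] proved an $\Omega(dH^{3/2}\sqrt K)$ lower bound for unrestricted algorithms. We do not improve the best dependence on $d$ and $H$ for such algorithms. For bilinear exponential families, Ouhamma et al. [21] obtain frequentist guarantees by randomizing the reward parameter. Neither their method nor those of [8] is a model sampler, so Theorem 2 does not apply to them.

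**Lower bounds for Thompson sampling.** An uninformative safe action is a standard device [18, 27, 28]. The closest result is that of Zhang and Combes [27]. For Beta–Bernoulli TS in combinatorial semi-bandits, they prove lower bounds of order $T^{1-1/d}$ and $T^{1-2/d}$, and they also treat forced exploration. Their minimax examples use a uniform prior and means on the boundary of the parameter cube, and they ask whether another prior would help. Our obstruction comes from curvature, occurs at every parameter in the unit ball, and applies to all proper samplers. It also has a matching upper bound. Dani et al. [9] noted that the optimistic step in linear bandits is NP-hard. Theorem 3 concerns every in-class algorithm, whether or not it is optimistic.

**Proof techniques.** Comparing a sample with an independent copy follows [1, 23, 26]. Optimism in expectation appears in [13], and derivatives of the optimal value are used in [1, 2]. Lemma 2 is a Gaussian version of classical Green function estimates. Our contribution is to connect its error term to the information collected by the played policy. Known pairs and default values come from [7, 26]. The use of imaginary noise to cancel bias is due, in statistics, to work such as [24]; we are not aware of an earlier use for exploration. A separation between proper and improper learning is known for online logistic regression [10, 14], where it concerns the dependence on the parameter norm.

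## Appendix B. Notations, Definitions and Common Lemmas

We use $R$, $\tau$ and known pairs from Section 4.1 in the analysis of both algorithms. For `TS-MNL`, they are computed with its value of $M$. Sums over $h$ run from $1$ to $H-1$.

Let $\mathcal F_k$ be the history up to and including $s_1^k$, before the samples of episode $k$ are drawn. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Let $\mathcal E_k\in\mathcal F_k$ be the event that the inequality of Lemma 1 holds in episode $k$ for all $h$. Within an episode we omit $s_1^k$, and we write $\mathbb E_P^\pi$ for expectation over a trajectory of $\pi$ in $P$.

For a fixed pair, abbreviate $\varphi_{s'}=\varphi(s,a,s')$. For real $\theta$, the Hessian of the negative log-likelihood is the feature covariance

$$
C_\theta(s,a)=\tfrac12\sum_{s',s''}P_\theta(s'\mid s,a)P_\theta(s''\mid s,a)(\varphi_{s'}-\varphi_{s''})(\varphi_{s'}-\varphi_{s''})^\top.\tag{3}
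$$

Together with $\lambda\ge4L_\varphi^2$, this gives

$$
\operatorname{tr}(B_{k,h}^{-1}C_\theta)\le g_{k,h}^2\le1\ \text{ for all }\theta,\qquad
\operatorname{tr}(B_{k,h}^{-1}C_\theta)\ge\kappa g_{k,h}^2\ \text{ for }\|\theta\|_2\le L_\theta.\tag{4}
$$

We measure the uncertainty of a policy by

$$
\begin{aligned}
J_k(\pi)&=\tau^{-2}\,\mathbb E_{P^*}^\pi\sum_hg_{k,h}(s_h,a_h)^2,\\
I_k(\pi)&=\mathbb E_{P^*}^\pi\sum_h\operatorname{tr}\big(B_{k,h}^{-1}C_{\theta_h^*}(s_h,a_h)\big)\mathbf 1\{(s_h,a_h)\text{ is known}\},\\
w_k(\pi)&=3H\big(J_k(\pi)+R\sqrt{I_k(\pi)}\big).
\end{aligned}
$$

### B.1 Perturbations of the Softmax

**Lemma 3.** Fix a pair $(s,a)$ and $\theta\in\mathbb R^d$. For $\xi\in\mathbb C^d$, put $[\xi]=\max_{s',s''}|\xi^\top(\varphi_{s'}-\varphi_{s''})|$.

(a) If $[\operatorname{Im}\xi]\le1$, then $\operatorname{Re}P_{\theta+\xi}$ is a positive probability vector.

(b) Suppose that $\xi$ is random, $[\xi]\le1$, and $e^{it}\xi$ has the law of $\xi$ for every real $t$. Then $\mathbb E\operatorname{Re}P_{\theta+\xi}=P_\theta$.

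(c) Suppose that $[\xi]\le1/4$. Put $p=P_\theta$, $q=\operatorname{Re}P_{\theta+\xi}$ and $Y=\xi^\top(\varphi_{s'}-\mathbb E_p\varphi)$. Then $|q/p-1|\le2[\xi]$ pointwise, and $\mathrm{KL}(p\|q)\le4\mathbb E_p|Y|^2$.

*Proof.* We have

$$
P_{\theta+\xi}(s')=\Big(\sum_{s''}e^{(\theta+\xi)^\top(\varphi_{s''}-\varphi_{s'})}\Big)^{-1}.
$$

If $[\operatorname{Im}\xi]<\pi/2$, every summand has positive real part. So does the reciprocal of the sum. The entries of $P_{\theta+\xi}$ add up to one, which proves (a).

When $[\xi]\le1$, the same observation shows that $z\mapsto P_{\theta+z\xi}(s')$ is holomorphic on $|z|<\pi/2$. Its average over the unit circle is $P_\theta(s')$. This proves (b).

For (c), we have $P_{\theta+\xi}/p=e^Y/\mathbb E_pe^Y$, with $\mathbb E_pY=0$ and $|Y|\le[\xi]\le1/4$. The exponential series gives

$$
|e^Y-1|\le1.14|Y|,\qquad|\mathbb E_pe^Y-1|\le0.55[\xi]^2.
$$

Hence $|\mathbb E_pe^Y|\ge0.96$ and $|e^Y-\mathbb E_pe^Y|\le1.28[\xi]$, which gives the pointwise bound. Since $\mathbb E_p|e^Y-\mathbb E_pe^Y|^2\le\mathbb E_p|e^Y-1|^2$, we also get $\mathbb E_p(q/p-1)^2\le2\mathbb E_p|Y|^2$. Finally, $q\ge p/2$, so

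$$
\mathrm{KL}(p\|q)\le\sum\frac{(p-q)^2}{q}\le2\,\mathbb E_p(q/p-1)^2\le4\,\mathbb E_p|Y|^2.\qquad\blacksquare
$$

### B.2 Bound on Prediction Error

Call a model $P$ *plausible* in episode $k$ if, for each $h$, there is $\theta_h\in\mathbb C^d$ with $\|\theta_h-\theta_h^*\|_{B_{k,h}}\le2R$ such that $P_h=\operatorname{Re}P_{\theta_h}$ at all known pairs. Its kernels at unknown pairs are arbitrary.

**Lemma 4.** Let $P$ be plausible and let $\pi$ be any policy.

(a) If a model $P'$ agrees with $P$ at all known pairs, then $|V^\pi(P)-V^\pi(P')|\le H\min\{1,3J_k(\pi)\}$.

(b) $|V^\pi(P)-V^\pi(P^*)|\le w_k(\pi)$.

(c) $\mathbb E_P^\pi\sum_hg_{k,h}(s_h,a_h)^2\le6HJ_k(\pi)$.

*Proof.* At a known pair, $[\theta_h-\theta_h^*]\le2R\tau=1/(2H)\le1/4$. Lemma 3(c) gives $P_h\le(1+1/H)P_h^*$ there. Thus a path whose transitions all start at known pairs is at most three times as likely under $P$ as under $P^*$.

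By Markov's inequality, $\pi$ meets an unknown pair with probability at most $J_k(\pi)$ under $P^*$. This probability is therefore at most $3J_k(\pi)$ under $P$. Coupling $P$ and $P'$ until the first unknown pair proves (a).

For (b), let $P'$ equal $P$ at known pairs and $P^*$ elsewhere. At a known pair, Lemma 3(c) and the Cauchy–Schwarz inequality give

$$
\mathrm{KL}(P_h^*\|P_h')\le16R^2\operatorname{tr}(B_{k,h}^{-1}C_{\theta_h^*}).
$$

By the chain rule and Pinsker's inequality, the two trajectory laws are within total variation distance $R\sqrt{8I_k(\pi)}$. Returns lie in $[0,H]$, so (b) follows from this bound and (a).

For (c), the terms up to and including the first unknown pair contribute at most $3\tau^2J_k(\pi)$, by the comparison of path probabilities. Since $g_{k,h}\le1$, the later terms contribute at most $3HJ_k(\pi)$. $\blacksquare$

### B.3 Cumulative Uncertainty

Put $\Gamma=2d\log(1+K)$ and

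$$
X=\frac{H\Gamma}{\kappa\tau^2},\qquad W=3HX+3HR\sqrt{5KH\Gamma}.
$$

Since $R^2=\tilde O(d^2H)$, we have

$$
X=\tilde O(\kappa^{-1}d^3H^4),\qquad W=\tilde O\big(d^{3/2}H^2\sqrt K+\kappa^{-1}d^3H^5\big).\tag{5}
$$

**Lemma 5.** For any algorithm that uses (2),

$$
\mathbb E\sum_kJ_k(\pi^k)\le X,\qquad\mathbb E\sum_kw_k(\pi^k)\le W.
$$

*Proof.* Let $x_{k,h}=\operatorname{tr}\big(B_{k,h}^{-1}C_{\hat\theta_h^{k+1}}(s_h^k,a_h^k)\big)$, which lies in $[0,1]$. We have $\det B_{k+1,h}\ge(1+x_{k,h})\det B_{k,h}$ and $B_{K+1,h}\preceq\lambda(1+K)I$. Using $x\le2\log(1+x)$ on $[0,1]$, we obtain $\sum_kx_{k,h}\le\Gamma$. The first claim follows from (4) and the tower rule.

Suppose that the event of Lemma 1 holds. Then $\|\hat\theta_h^{k+1}-\theta_h^*\|_{B_{k,h}}\le\beta$, because $B_{k,h}\preceq B_{k+1,h}$. At a known pair, Lemma 3(c) gives $P_{\hat\theta_h^{k+1}}\ge P_{\theta_h^*}/2$, so $C_{\theta_h^*}\preceq4C_{\hat\theta_h^{k+1}}$ by (3). The realized summands in the definition of $I_k$ therefore total at most $4H\Gamma$ over all episodes.

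Outside this event, which has complement of probability at most $1/K$, they total at most $KH\tau^2\le K$. Hence $\mathbb E\sum_kI_k(\pi^k)\le4H\Gamma+1\le5H\Gamma$. The Cauchy–Schwarz inequality gives the second claim. $\blacksquare$

### B.4 Recentering the Gaussian

Let $z_h$ be independent standard Gaussian vectors in $\mathbb R^d$ for `TS-MNL`, and in $\mathbb C^d\cong\mathbb R^{2d}$ for `CTS-MNL`. Let $\rho$ be the law of $(\hat\theta_h^k+\sigma B_{k,h}^{-1/2}z_h)_h$. Let $\rho^*$ be the same law centered at $\theta^*$.

**Lemma 6.** We have $\Pr(\max_h\sigma\|z_h\|_2>R-\beta)\le H\zeta$. Moreover, on $\mathcal E_k$, every measurable $Y$ with values in $[0,y]$ satisfies

$$
\mathbb E_{\rho^*}Y\le4\,\mathbb E_\rho Y+y\zeta.
$$

*Proof.* The first claim follows from Gaussian concentration of the norm and a union bound.

In real whitened coordinates, $\rho^*=\mathcal N(0,I)$ and $\rho=\mathcal N(m,I)$, where $\|m\|_2^2\le H\beta^2/\sigma^2=1/(2\iota)\le1/2$. The log-density ratio is $\|m\|_2^2/2-m^\top z$. Under $\rho^*$, it exceeds $5/4$ with probability at most $\exp(-1/(2\|m\|_2^2))\le\zeta$. Since $e^{5/4}<4$, the second claim follows. $\blacksquare$

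## Appendix C. Detailed Regret Analysis for `TS-MNL` (Theorem 1)

### C.1 Proof of Lemma 2

Let $S_i=N^{-1/2}(Z_1+\dots+Z_i)$ for $0\le i\le N$, where the $Z_i$ are independent standard Gaussian vectors. We have $F(S_{i+1})\ge v_{j(S_i)}(S_{i+1})$ and $F(S_i)=v_{j(S_i)}(S_i)$. Taylor's theorem, applied conditionally on $S_i$, gives

$$
\mathbb E[F(S_{i+1})-F(S_i)]\ge-\frac{\Lambda}{2N}\mathbb E\,c(S_i)-O(N^{-3/2}),
$$

uniformly in $i$.

Put $\bar c=\mathbb E\,c(Z)$. For $0<t\le1$, the density of $\mathcal N(0,tI_D)$ is at most $t^{-D/2}\le t^{-1/\alpha}$ times the standard Gaussian density. Hence $\mathbb E\,c(S_i)\le\min\{1,\bar c\,(i/N)^{-1/\alpha}\}$ for $i\ge1$. Sum over $i$ and let $N\to\infty$ to obtain

$$
F(0)-\mathbb EF(Z)\le\frac\Lambda2\int_0^1\min\{1,\bar c\,t^{-1/\alpha}\}\,dt\le\frac\Lambda2\cdot\frac{\bar c^{\,\alpha}}{1-\alpha}.
$$

The last step splits the integral at $t=\bar c^{\,\alpha}$. Since $\alpha\le2/3$, the lemma follows. $\blacksquare$

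### C.2 The Laplacian of a Policy Value

**Lemma 7.** Parametrize $\theta_h=\theta_h^*+\sigma B_{k,h}^{-1/2}z_h$, with $z\in\mathbb R^D$. For every deterministic policy $\pi$ and every $z$,

$$
\Delta_zV^\pi(P_\theta)\ge-H\sigma^2\,\mathbb E_{P_\theta}^\pi\sum_hg_{k,h}(s_h,a_h)^2.
$$

*Proof.* Let $p=\prod_hP_{\theta_h}(s_{h+1}\mid s_h,a_h)$ be the probability of a trajectory of $\pi$. By (4),

$$
\Delta_z\log p=-\sigma^2\sum_h\operatorname{tr}\big(B_{k,h}^{-1}C_{\theta_h}(s_h,a_h)\big)\ge-\sigma^2\sum_hg_{k,h}(s_h,a_h)^2.
$$

Also $\Delta_zp=p\,(\|\nabla_z\log p\|_2^2+\Delta_z\log p)\ge p\,\Delta_z\log p$. Multiply by the return, which lies in $[0,H]$, and sum over trajectories. $\blacksquare$

Only finitely many trajectories start from $s_1^k$, so there are finitely many distinct functions $\theta\mapsto V^\pi(P_\theta)$. Their derivatives of every order are bounded, because derivatives of the softmax are polynomials in its entries. They therefore meet the regularity conditions of Lemma 2.

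### C.3 Proof of Theorem 1

Fix $k$, condition on $\mathcal F_k$, and assume $\mathcal E_k$. Write $f(\theta)=V^*(P_\theta)$, and let $\pi(\theta)$ be the planner's policy. Let $\tilde\theta$ be the selected sample, so that $\pi^k=\pi(\tilde\theta)$.

Put $T=\max_{m\ge2}f(\theta^{(m)})$, with $T=-1$ if $M=1$. Then $f(\tilde\theta)=\max\{f(\theta^{(1)}),T\}$. Draw an independent $\theta'\sim\rho^*$. By Lemma 6, each of $P_{\theta'},P_{\theta^{(1)}},\dots,P_{\theta^{(M)}}$ is plausible except with probability $H\zeta$.

The $M$ events on which a given sample is the unique maximizer are disjoint. By exchangeability, every $Y\ge0$ satisfies

$$
\mathbb E_k\big[Y(\theta^{(1)})\mathbf 1\{f(\theta^{(1)})>T\}\big]\le M^{-1}\mathbb E_kY(\tilde\theta).
$$

Applying Lemma 6 conditionally on $T$, we obtain, for $0\le Y\le y$,

$$
\mathbb E_k\big[Y(\theta')\mathbf 1\{f(\theta')>T\}\big]\le\frac4M\mathbb E_kY(\tilde\theta)+y\zeta.\tag{6}
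$$

**Bound on the curvature part.** Define

$$
c(\theta)=H^{-1}\,\mathbb E_{P_\theta}^{\pi(\theta)}\sum_hg_{k,h}(s_h,a_h)^2\in[0,1].
$$

Lemma 4(c) gives $\mathbb E_kc(\tilde\theta)\le6\mathbb E_kJ_k(\pi^k)+MH\zeta$.

Conditionally on $T$, apply Lemma 2 to the policy values together with the constant function $T$. Select $\pi(\theta)$ as the maximizer when $f(\theta)>T$, and select the constant otherwise. By Lemma 7, the hypothesis holds with $\Lambda=H^2\sigma^2$ and the function $c(\theta)\mathbf 1\{f(\theta)>T\}$. Averaging over $T$, and using Jensen's inequality and (6), gives

$$
f(\theta^*)\le\mathbb E_k\max\{f(\theta'),T\}+\frac32H^2\sigma^2\Big(\frac{24\,\mathbb E_kJ_k(\pi^k)}M+5H\zeta\Big)^{\alpha}.\tag{7}
$$

**Bound on the recentering part.** The difference $\max\{f(\theta'),T\}-f(\tilde\theta)$ is nonpositive unless $f(\theta')>T$. In that case it is at most

$$
f(\theta')-f(\theta^{(1)})\le V^{\pi(\theta')}(P_{\theta'})-V^{\pi(\theta')}(P_{\theta^{(1)}}).
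$$

The right side is always at most $H$. When both models are plausible, it is also at most $2w_k(\pi(\theta'))$, by Lemma 4(b). Using (6) with $Y(\theta)=\min\{H,2w_k(\pi(\theta))\}$, we get

$$
\mathbb E_k\big[\max\{f(\theta'),T\}-f(\tilde\theta)\big]\le8\,\mathbb E_kw_k(\pi^k)+H\zeta+2H^2\zeta.\tag{8}
$$

**Bound on the estimation part.** By Lemma 4(b),

$$
\mathbb E_k\big[f(\tilde\theta)-V^{\pi^k}(P^*)\big]\le\mathbb E_kw_k(\pi^k)+MH^2\zeta.\tag{9}
$$

**Summation.** Add (7), (8) and (9), and sum over $k$. Episodes in which $\mathcal E_k$ fails contribute at most $H$ to the total expected regret. Lemma 5, the concavity of $x^\alpha$, and $\zeta=1/(3KMH)$ give

$$
\mathbb E\,\mathrm{Regret}(K)\le9W+\frac32H^2\sigma^2K\Big(\frac{26X}{KM}\Big)^\alpha+3H.
$$

We have $H^2\sigma^2=\tilde O(dH^3)$. Since $d\le D$ and $H\le2D$, the quantity $(d^3H^4)^\alpha$ is bounded by an absolute constant. The theorem now follows from (5). $\blacksquare$

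## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

**The instance.** The initial state has reward zero and two actions, *safe* and *risky*. Every other state has one action. The safe action leads to an absorbing state with reward $1/2-\epsilon/(H-1)$. Its value is $(H-1)/2-\epsilon$ in every model.

The risky action enters a chain of states $(h,j)$, where $2\le h\le H$ and the label $j$ lies in $\{0,\pm1,\dots,\pm d\}$. At step $h<H$ of this branch, the reachable states are all the states $(h+1,j)$. The feature is $0$ for label $0$ and $\pm e_i$ for label $\pm i$. The last layer is absorbing.

Let $u=(u_h)_{h<H}$ satisfy $\|u_h\|_2\le1$. Set $\theta^*=u$ and

$$
r(h+1,0)=\frac34,\qquad r(h+1,\pm i)=\frac12-\frac{e^{\mp u_{h,i}}}{8d}.
$$

Finally, with $n=0$ if there is no warm start, put

$$
\varrho=\frac{(2KM)^{-1/D}}{2n+1},\qquad\epsilon=\frac{\varrho^2}{104d^2}.
$$

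All rewards lie in $[0,1]$.

**The risky action is optimal only near $u$.** For $\theta\in\mathbb R^D$, define

$$
S_h=2\sum_i\big(\cosh(\theta_{h,i}-u_{h,i})-1\big),\qquad
\gamma_h=\frac{S_h}{1+2\sum_i\cosh\theta_{h,i}}.
$$

Substitution in (1) shows that the risky action has value

$$
\frac{H-1}2-\frac1{8d}\sum_h\gamma_h
$$

under $P_\theta$. In the true model it is better than the safe action by exactly $\epsilon$.

Suppose that it is at least as good as the safe action under $P_\theta$. Then $\sum_h\gamma_h\le8d\epsilon<1/(2e)$. Since $\cosh(x+y)\le e^{|y|}\cosh x$, we have

$$
S_h\le\gamma_h\big(1+e(S_h+2d)\big),
$$

and hence $S_h\le2(1+2ed)\gamma_h\le13d\gamma_h$. It follows that

$$
\|\theta-u\|_2^2\le\sum_hS_h\le104d^2\epsilon=\varrho^2.
$$

Every query outside this ball therefore returns the safe policy and the value $(H-1)/2-\epsilon$. This answer does not depend on $u$, and neither does the trajectory of the safe policy.

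**The sampler misses the ball.** Draw $u$ uniformly from the product of the $H-1$ unit balls. This product contains the unit ball of $\mathbb R^D$. Thus a fixed point lies within distance $\varrho$ of $u$ with probability at most $\varrho^D$.

First let $n=0$. Fix the sampler's internal randomness, and consider the *null run* in which every query receives the answer above. It makes at most $KM$ queries, which do not depend on $u$. With probability at least $1-KM\varrho^D=1/2$, none of them is within distance $\varrho$ of $u$. The actual run then coincides with the null run and has regret $K\epsilon$.

For a warm start, all informative pairs at step $h$ have the same label distribution. We may therefore give the sampler an array $\mathcal D$ of $n$ independent labels for each step. Its probability $p_u(\mathcal D)$ depends on $\mathcal D$ only through the feature sums, which lie in $\{-n,\dots,n\}^D$. Arrays with the same sums are equally likely and have total probability at most one. Hence

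$$
\sum_{\mathcal D}\sup_up_u(\mathcal D)\le(2n+1)^D.
$$

Apply the preceding argument to the null run for each array. The probability that some query is within distance $\varrho$ of $u$ is at most $(2n+1)^DKM\varrho^D=1/2$.

In both cases, the expected regret averaged over $u$ is at least $K\epsilon/2$. Some fixed $u$ has expected regret at least this large. $\blacksquare$

### D.2 Proof of Corollary 1

In this class we may take $\kappa=e^{-4}(2d+1)^{-2}$. Theorem 1 gives the upper bound; for $D\le3$, its last term is $\tilde O(K^{1/3})$. Theorem 2 gives the second term of the lower bound.

The term $\sqrt K$ follows from the standard two-point argument. Give each initial action $a\in\{\pm1\}$ two successors. One has feature $ae_1$ and total reward $1$, and the other has feature $0$ and total reward $0$. Let $\theta_1^*=\pm\epsilon e_1$, with $\epsilon=K^{-1/2}$.

The gap is $\tanh(\epsilon/2)\ge\epsilon/3$, and the KL divergence per episode is $\epsilon\tanh(\epsilon/2)\le\epsilon^2/2$. By Pinsker's inequality, the two history laws are within total variation distance $1/2$. Averaged over the two instances, each episode therefore uses the wrong action with probability at least $1/4$. The average regret is at least $\sqrt K/12$. $\blacksquare$

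### D.3 Proof of Theorem 3

We reduce from positive one-in-three satisfiability, which is NP-complete [11, LO4]. An instance has $d$ Boolean variables and $m$ triples of variables. It asks for an assignment with exactly one true variable in each triple.

Put $\mu=1+1/(8d)$ and $t=\log\mu\in[1/(16d),1/(8d)]$. Create one state for each variable and each triple. Associate with it a vector $v$ and a polynomial $q(y)=\sum_{j=0}^4q_jy^j$ as follows.

- For variable $i$, take $v=e_i$ and $q(y)=(y-1)^2(y-\mu)^2$.
- For a triple $A$, take $v=\sum_{i\in A}e_i$ and $q(y)=(y-\mu)^4$.

The risky initial action reaches these $d+m$ states with zero features, and hence uniformly. Each has one action and five successors $j=0,\dots,4$. Successor $j$ has feature $jv/8$ and reward $1/2-q_j/42$. Earlier rewards on this branch are zero. The features have norm at most one, and the rewards lie in $[0,1]$ because $|q_j|\le(1+\mu)^4\le21$.

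Write $x=\theta_2/8$ and $z=v^\top x$. The expected final reward from such a state is $1/2-G/42$, where

$$
G=\frac{q(e^z)}{\sum_{j=0}^4e^{jz}}\ge\frac15(1-e^{-\delta})^4.
$$

Here $\delta$ is the distance from $z$ to the nearest logarithm of a root of $q$. The inequality holds because the denominator is at most $5\max\{1,e^z\}^4$, and each root $y\ge1$ satisfies

$$
\frac{|e^z-y|}{\max\{1,e^z\}}\ge1-e^{-|z-\log y|}.
$$

In particular, $\delta\ge t/5$ implies $G\ge\gamma:=\frac15(160d)^{-4}$. Add a deterministic safe action with total reward $1/2-\epsilon$, where $\epsilon=\gamma/(84(d+m))$.

*Unsatisfiable instances.* Suppose that $\delta<t/5$ at every state. Round each $x_i$ to $t\chi_i$ with $\chi_i\in\{0,1\}$. Every triple then has $|\sum_{i\in A}\chi_i-1|<4/5$, so $\chi$ is a satisfying assignment. Thus, on an unsatisfiable instance, every $\theta$ has $G\ge\gamma$ at some state. The risky value is at most $1/2-2\epsilon$ for all $\theta$, and the algorithm never takes the risky action.

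*Satisfiable instances.* Let $\chi$ be a satisfying assignment. Set $\theta_1^*=0$ and $\theta_2^*=8t\chi$, which has norm at most one. The risky action has value $1/2$. For $K=\lceil(2n^C/\epsilon)^C\rceil$, the assumed regret bound is at most $\epsilon K/2$. The algorithm must therefore take the risky action at least once with probability at least $1/2$.

Simulate the algorithm for $K$ episodes, and accept as soon as it takes the risky action. Until then all observations are deterministic, so the simulation does not need $\theta^*$. This is a polynomial-time test with one-sided error, and so $\mathrm{NP}=\mathrm{RP}$. $\blacksquare$

### D.4 Proof of Proposition 1

Use the chain of Appendix D.1 with only the labels $\pm1$ and the features $\pm1$. Draw $u$ uniformly from $\{\pm1\}^{H-1}$, and set $\theta^*=u$ and $r(h+1,j)=\mathbf 1\{j=u_h\}$. Give the safe action total reward $3(H-1)/4$. The true risky value is $(H-1)/(1+e^{-2})\ge7(H-1)/8$.

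For any fixed model, the risky value is $\sum_hq_h(u_h)$, where $q_h$ is the marginal law of the label at step $h+1$. Over the draw of $u$, these terms are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, their sum reaches the safe value with probability at most $e^{-(H-1)/8}$.

A union bound over the queries of the null run shows that, with probability at least $1/2$, the sampler plays only the safe action. Its regret is then at least $K(H-1)/8$. $\blacksquare$

## Appendix E. Detailed Regret Analysis for `CTS-MNL` (Theorem 4)

Fix $k$, condition on $\mathcal F_k$, and assume $\mathcal E_k$. Let $\theta\sim\rho$ be the Gaussian draw before truncation, and let $\vartheta\sim\nu$ be the second draw. Write $P[\theta,\vartheta]$ for the model that Algorithm 2 builds from them, including the truncation. Let $f(\theta,\vartheta)$ and $\pi(\theta,\vartheta)$ be its optimal value and policy. Since $R+\beta\le2R$, this model is plausible for every $\theta\in\mathbb C^D$ and every $\vartheta$ in the support of $\nu$.

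Let $\nu^*$ be the uniform distribution on the product of the complex balls $\{\|\vartheta_h-\theta_h^*\|_2\le b\}$. This set lies in the support of $\nu$. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. A product of two $d$-dimensional balls of radius $1/\sqrt2$ fits in the unit ball of $\mathbb R^{2d}$, so $\omega_d^2\le2^d\omega_{2d}$. Therefore

$$
\frac{d\nu^*}{d\nu}\le\Big(\frac{\omega_d^2(L_\theta+b)^db^d}{\omega_{2d}\,b^{2d}}\Big)^{H-1}\le Q.\tag{10}
$$

Draw $\theta'\sim\rho^*$ and $\vartheta'\sim\nu^*$, independently of each other and of $(\theta,\vartheta)$.

### E.1 Optimism in Expectation

Let $G$ be the event that $\|\theta_h'-\theta_h^*\|_{B_{k,h}}\le R-\beta$ for all $h$. By Lemma 6, it has probability at least $1-H\zeta$. No truncation occurs on $G$.

Conditionally on $G$, the pairs $(\theta_h',\vartheta_h')$ remain independent across $h$. Each of $\theta_h'-\theta_h^*$ and $\vartheta_h'-\theta_h^*$ has a law invariant under multiplication by $e^{it}$. Also, $[\theta_h'-\theta_h^*]\le R\tau\le1$ at known pairs, and $[\vartheta_h'-\theta_h^*]\le1$ at all pairs. By Lemma 3(b), the kernel of $P[\theta',\vartheta']$ at step $h$ has conditional mean $P_h^*$.

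The probability of a trajectory contains exactly one factor from each step. So, for a true optimal policy $\pi^*$,

$$
\mathbb E_k\big[V^{\pi^*}(P[\theta',\vartheta'])\mid G\big]=V^*(P^*).
$$

The optimal value $f$ dominates the value of $\pi^*$ and is nonnegative. Hence

$$
V^*(P^*)\le\mathbb E_kf(\theta',\vartheta')+H^2\zeta.\tag{11}
$$

### E.2 Passing to the Sampling Distribution

The models $P[\theta',\vartheta']$ and $P[\theta',\vartheta]$ agree at all known pairs. Evaluate the optimal policy of the first in the second. Lemma 4(a) gives

$$
f(\theta',\vartheta')-f(\theta',\vartheta)\le H\min\{1,3J_k(\pi(\theta',\vartheta'))\}.
$$

Apply (10), and then Lemma 6, to the right side. Since $\pi(\theta,\vartheta)=\pi^k$, we obtain

$$
\mathbb E_k[f(\theta',\vartheta')-f(\theta',\vartheta)]\le HQ\big(12\,\mathbb E_kJ_k(\pi^k)+\zeta\big).\tag{12}
$$

In the same way, Lemma 4(b) gives

$$
f(\theta',\vartheta)-f(\theta,\vartheta)\le\min\{H,2w_k(\pi(\theta',\vartheta))\}.
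$$

Lemma 6 then yields

$$
\mathbb E_k[f(\theta',\vartheta)-f(\theta,\vartheta)]\le8\,\mathbb E_kw_k(\pi^k)+H\zeta.\tag{13}
$$

### E.3 Proof of Theorem 4

By Lemma 4(b), $f(\theta,\vartheta)-V^{\pi^k}(P^*)\le w_k(\pi^k)$. Add this to (11), (12) and (13), and sum over $k$. Failures of $\mathcal E_k$ contribute at most $H$. With $\zeta=1/(3KH)$, Lemma 5 gives

$$
\mathbb E\,\mathrm{Regret}(K)\le9W+13HQX+2H.
$$

The first claim follows from (5).

Now consider the version with default values. Its planner solves the process that stops at the first unknown pair, say at step $h$, and receives $H-h+1$ there. Let $f^+(\theta)$ be the optimal value of this process. Then $f^+(\theta)\ge f(\theta,\vartheta)$ for every $\vartheta$. So (11) holds with $f^+(\theta')$, and (12) is not needed.

The stopped process has returns in $[0,H]$ and agrees with a plausible model until the first unknown pair. The coupling in Lemma 4(a), and hence the bound in Lemma 4(b), therefore apply to it. Inequality (13) and the estimation bound follow as before. This gives $\mathbb E\,\mathrm{Regret}(K)\le9W+2H$, which is the second claim. $\blacksquare$

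## Appendix F. Limitations

Our bounds concern expected regret, and they assume a realizable MNL model and an exact planner. Theorems 1 and 2 match in $K$ and $M$ up to logarithms, but not in their polynomial dependence on $d$, $H$ and $\kappa^{-1}$. The exponent is a worst case over feature maps and rewards, and particular MNL families may admit better rates. Theorem 1 is proved for an inflated Gaussian sampler; for the exact posterior we prove only the lower bound. Proposition 1 shows that the additive term for model samplers must be exponential in $H$. We do not know whether it must also be exponential in $d$.
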